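# Medians and Quantiles of History-Dependent Policies: A Polynomial-Time Approximation Scheme for Finite-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partially-observable Markov decision process has doubly exponentially many history-dependent policies, and a typical one is too large to write down. We show that the distribution of their performances can nevertheless be approximated in polynomial time. For any explicitly given process, a randomized algorithm estimates the fraction of policies above an exact threshold to within $\varepsilon$. It also finds a small finite-state controller at any prescribed quantile, and in particular one that is beaten by at most an $\varepsilon$ fraction of all policies. The running time is polynomial in the size of the process, the horizon and $1/\varepsilon$. For fully-observable processes the scheme is deterministic and has small relative error even for exponentially small fractions. In contrast, the exact median problem is PSPACE-complete, already under full observability. The same algorithm yields relative-error approximation schemes for the total variation distance between hidden Markov models and for the support size of weighted automata.

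## 1 Introduction

Partially-observable Markov decision processes (POMDPs) model a controller that acts on a stochastic system without seeing its state. The controller may base each action on everything it has observed. Deciding whether some such history-dependent policy has positive expected reward is PSPACE-complete [20, 21], and the optimum is also hard to approximate [18].

Mundhenk, Goldsmith, Lusena and Allender [20] classified a large family of these problems and ended by asking how their intractability could be managed. They also introduced the *policy median problem*, which asks whether most policies have positive performance. They proved it PP-complete for stationary and time-dependent policies, and did not treat history-dependent ones.

The median problem suggests a standard by which to judge a planner: the rank of its policy among all policies. For stationary and time-dependent policies, ranks can be estimated by drawing random policies and evaluating them. A random history-dependent policy, however, has exponential size. Simulating its trajectories gives its performance only to an inverse-polynomial fraction of the reward range, and this may reveal nothing about its rank.

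For example, suppose that the controller sees $n$ fair coins and then takes an action worth $+1$ or $-1$. A typical policy has performance of order $2^{-n/2}$. Suppose instead that, after the coins, one particular sequence of $n$ actions earns a reward. The performance is then close to a scaled Poisson variable, and it is determined by histories that simulation will almost never visit. A general POMDP can combine such effects on many scales, and its hidden states can make them cancel.

We show that these obstacles can be overcome without any assumption on the POMDP. Our main result, Theorem 5.2, is a polynomial-time algorithm that outputs a random finite-state controller. The exact performance of this controller has nearly the same distribution function as that of a uniformly random history-dependent policy.

Table 1 summarizes the results. There $p$ is the fraction of policies above a given threshold, and "polynomial" includes polynomial dependence on $1/\varepsilon$ and $\kappa$. The numbers refer to the statements below.

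| Problem | Fully-observable | Partially-observable |
|---|---|---|
| Is $p>0$? | P-complete [20, 21] | PSPACE-complete [20, 21] |
| Is $p>1/2$? | PSPACE-complete 6.1 | PSPACE-complete 6.1 |
| $p$ to within $\varepsilon$ | polynomial 5.4 | randomized polynomial 5.3 |
| $p$ to within $\varepsilon p+2^{-\kappa}$ | polynomial 5.4 | NP-hard 6.2 |
| $p$ to within a factor 2 | PSPACE-hard 6.1 | PSPACE-hard 6.1 |

*Table 1: Results for history-dependent policies*

The method also applies outside planning. Theorem 5.4 extends the approximation scheme for counting knapsack solutions [11] to exponentially many choices arranged in a tree. Theorem 7.1 extends the scheme of Arenas, Croquevielle, Jayaram and Riveros for counting the words of a nondeterministic automaton [1] to automata whose paths may cancel. It also gives a relative-error scheme for the total variation distance between hidden Markov models. That distance is #P-hard to compute to a precision given in binary [15]. Relative-error schemes are known for product distributions [8] and for Markov chains without hidden states [9]; we know of no earlier one for general hidden Markov models.

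Judging an algorithm by the rank of its output is the idea of domination analysis [10]. Quantiles over *trajectories*, as in [13], are a different problem. The closest algorithms to ours propagate a small population of values through a recursion, as in point-based value iteration [22] and the simulation of branching linear recursions [3]. Their guarantees bound an error in value, which does not control the probability of crossing an exact threshold. Row sampling [4] and code sparsification [16] preserve norms and support sizes, and are close relatives of the results of Section 7.

Our proof uses outlier removal [2, 6], moment-preserving reduction of supports [5, 17], an argument of Littlewood–Offord type [7], and Zaitsev's normal approximation [24]. Splitting a sum into its largest terms and a Gaussian remainder is familiar from work on halfspaces [12]. The new step is Lemma 4.5. It compresses an arbitrary distribution on integer vectors to polynomially many points, while preserving threshold probabilities for linear forms in *exponentially many* independent samples.

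Section 2 gives definitions, and Section 3 represents random policies by circuits. Section 4 proves the compression lemma. Section 5 contains the approximation schemes, Section 6 the hardness results, and Section 7 the applications to automata.

## 2 Definitions and Preliminaries

### 2.1 Policies and Performances

A POMDP is a tuple $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$, where

- $\mathcal S$, $\mathcal A$ and $\mathcal O$ are finite sets of states, actions and observations, and $s_0$ is the initial state,
- $t(s,a,\cdot)$ is a rational probability distribution on $\mathcal S$,
- $o(s)$ is the observation in state $s$, and $r(s,a)$ is an integer reward.

It is *fully-observable* if $o$ is a bijection and *unobservable* if $|\mathcal O|=1$. The tables are given explicitly, with numbers in binary. The horizon $H$ is given in unary.

A *history-dependent policy* $\pi$ assigns an action to each observation sequence of length $1,\dots,H$. Its *performance* $\mathrm{perf}(\pi)$ is the expected sum of the first $H$ rewards from $s_0$. A *random policy* is chosen uniformly from this finite set, so its actions on different sequences are independent. We write

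$$p_M(\theta)=\Pr_\pi[\mathrm{perf}(\pi)>\theta].$$

### 2.2 Probability: Comparing Tails

For real random variables, write $U\approx_{\delta,\tau}V$ if, for every $x$,

$$\Pr[U>x]\le e^\delta\Pr[V>x]+\tau\quad\text{and}\quad \Pr[V>x]\le e^\delta\Pr[U>x]+\tau .$$

This relation is preserved by adding the same independent variable to both sides, and by taking mixtures. A chain of such relations with parameters $(\delta_i,\tau_i)$ and $\sum\delta_i\le 1/2$ gives the relation with parameters $(\sum\delta_i,\,2\sum\tau_i)$. We call this the *chain rule*.

We use the one-dimensional case of a theorem of Zaitsev.

**Fact 2.1** [24] *There is an absolute constant $c\geq 1$ with the following property. Let $T$ be a finite sum of independent mean-zero variables, each of absolute value at most $\beta>0$. Let $G$ be a mean-zero Gaussian with the same variance. Then, for all $x$ and all $\lambda>0$,*

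$$\Pr[T>x]\le\Pr[G>x-\lambda]+c\,e^{-\lambda/(c\beta)},$$

*and the same holds with $T$ and $G$ exchanged.*

The bound does not depend on the number of summands.

Our algorithms flip coins with rational biases. Implementing these with fair coins changes the output distribution by an exponentially small amount, which we absorb in the stated errors.

## 3 Representations and Computational Questions

### 3.1 Policy Graphs and Median Problems

A *policy graph*, or finite-state controller, has a set of nodes and a start node. Given its current node and observation, it specifies an action and a next node. It defines a history-dependent policy whose performance can be computed exactly in polynomial time.

The *history-dependent policy median problem* asks whether $p_M(0)>1/2$. The corresponding approximation problems are to estimate $p_M(\theta)$ and to find a policy graph of prescribed rank. No error in $\theta$ is allowed.

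### 3.2 Random Linear Circuits

A *random linear circuit* of dimension $d$ is a sequence of gates $1,\dots,g$. A call to a gate returns a random vector in $\mathbf Z^d$. There are three kinds of gates.

- A *constant* gate returns a given vector.
- A *choice* gate flips a coin of given bias, calls one of two earlier gates accordingly, and returns the answer.
- A *sum* gate calls two earlier gates, which may coincide. From their answers $X,X'$ it returns $BX+B'X'$, for given integer matrices $B,B'$.

Every call uses fresh randomness, so an evaluation may involve exponentially many calls. The *output* is a designated coordinate of the answer of gate $g$. All answers lie in $[-R,R]^d$ for an easily computed integer $R\ge1$ whose logarithm is polynomial in the size of the circuit.

A circuit is *scalar* if $d=1$ and all multipliers $B,B'$ are nonnegative. Its constants may be negative.

**Lemma 3.1** *From a POMDP and a horizon one can construct in polynomial time a random linear circuit whose output is distributed as a known positive multiple of the performance of a random policy. For a fully-observable MDP the circuit can be made scalar.*

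**Proof** As in [23], associate with a policy $\pi$ of horizon $h$ the vector $\alpha_\pi$ of its performances from all states. Let $T_a$ and $r_a$ be the transition matrix and reward vector of action $a$. Let $E_\omega$ be the diagonal projection onto the states with observation $\omega$. Put $a_\omega=\pi(\omega)$, and let $\pi_\omega$ be the policy followed after $\omega$. Then

$$\alpha_\pi=\sum_{\omega\in\mathcal O}E_\omega\bigl(r_{a_\omega}+T_{a_\omega}\alpha_{\pi_\omega}\bigr).\tag{1}$$

For a random $\pi$, all the $a_\omega$ and $\pi_\omega$ are independent and uniform.

Let $Q$ be a common denominator of the transition probabilities. We build gates $\beta_h$ distributed as $Q^h\alpha_\pi$, starting with the constant $\beta_0=0$. A gate $\gamma_h$ chooses $a$ uniformly and returns $Q^hr_a+QT_a\beta_{h-1}$. The gate $\beta_h$ adds the terms $E_\omega\gamma_h$ one at a time, with a separate call for each $\omega$. This takes $O(H(|\mathcal A|+|\mathcal O|))$ gates. The output is coordinate $s_0$ of $\beta_H$.

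Under full observability, different successor states lead to different histories. We may therefore use scalar gates $X_{s,h}$, with $X_{s,0}=0$. The gate $X_{s,h}$ chooses $a$ uniformly and returns $Q^hr(s,a)+\sum_{s'}Q\,t(s,a,s')X_{s',h-1}$. □

The hardness proof needs a converse.

**Lemma 3.2** *From a scalar circuit whose coins are fair one can construct in polynomial time a fully-observable MDP with two actions in which the performance of a random policy is distributed as the output.*

**Proof** Let $C$ be a power of two that is at least $B+B'$ for every sum gate. Use a sink with reward 0 and two states with identical behavior for each gate. A state of gate $i$ behaves as follows.

- For a constant $v$, it gives reward $vC^{g-i}$.
- For a sum with inputs $j,k$, it moves to the first state of $j$ with probability $BC^{j-i}$ and to the second state of $k$ with probability $B'C^{k-i}$.
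- For a choice, the action selects an input $j$, and the process moves to its first state with probability $C^{j-i}$.

All remaining probability goes to the sink, and all other rewards are 0. Start at gate $g$, with any horizon at least $g$. Actions at different histories are independent. By induction, the performance from a state of gate $i$ is distributed as $C^{g-i}$ times the answer of that gate. □

## 4 Compressing Distributions

A *form* is a list $b=(b_1,\dots,b_n)$ of vectors in $\mathbf R^d$. For a distribution $\mu$, put

$$S(b,\mu)=\sum_{l=1}^n\langle b_l,X_l\rangle,$$

where the $X_l$ are independent samples from $\mu$. If $\mu$ is itself random, we first draw $\mu$ and then take all the samples from it. Probabilities refer to both stages.

We want to replace $\mu$ by a short list of points that works for forms of exponential length. An ordinary sample fails for two reasons: it misses rare points, and the error in its mean accumulates over the summands. We deal with these in turn.

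### 4.1 Round Distributions

A finitely supported distribution $\nu$ with mean $m$ is *$L$-round* if

$$\langle b,x-m\rangle^2\le L\cdot\mathrm{Var}_{X\sim\nu}\langle b,X\rangle$$

for every vector $b$ and every $x$ in its support. The next lemma is an iterated form of outlier removal [2, 6].

**Lemma 4.1** *Let $\mu$ be an explicit rational distribution on integer points of $[-R,R]^d$, with every atom of weight at least $w$. Put*

$$D=d+1,\qquad L=2D\bigl(1+D\lceil\log_2(DR^2/w)\rceil\bigr),\qquad J=\lfloor\log_2(1/w)\rfloor+1 .$$

*In polynomial time one can partition the support into at most $J$ sets, on each of which the conditional distribution is $L$-round.*

**Proof** It suffices to find one such set of mass at least $1/2$. We then condition on its complement, which only increases weights, and repeat. After $J$ rounds the remaining mass is less than $w$, and hence zero.

Write $\tilde x=(1,x)$. Start with $U$ equal to the support, and put

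$$\Gamma=\sum_{x\in U}\mu(x)\tilde x\tilde x^{\mathsf T},\qquad \ell(x)=\tilde x^{\mathsf T}\Gamma^{+}\tilde x,$$

where $\Gamma^+$ is the pseudoinverse. While some $x\in U$ has $\ell(x)>L$, delete it and recompute.

Consider the determinant of $\Gamma$ on its range. It is at most $(DR^2)^D$. It is at least $w^D$, because the Gram determinant of independent integer vectors is at least 1. Deleting $x$ multiplies the determinant on the current range by $1-\mu(x)\ell(x)$.

If the rank is unchanged, this factor is at most $e^{-L\mu(x)}$. So the deletions that preserve a given rank have total mass at most $D\ln(DR^2/w)/L$. If the rank drops, the factor is zero and $\mu(x)<1/L$. There are at most $D$ positive ranks, so the total deleted mass is at most $1/2$.

Let $\nu$ be $\mu$ conditioned on the final $U$, and let $m$ be its mean. For $x\in U$ and any vector $v$, Cauchy–Schwarz gives

$$\langle v,\tilde x\rangle^2\le\ell(x)\,v^{\mathsf T}\Gamma v\le L\,\mathbf E_\nu\langle v,\tilde X\rangle^2 .$$

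Take $v=(-\langle b,m\rangle,b)$. □

A long sum of round variables is insensitive to a small shift of the threshold, even far into its tail.

**Lemma 4.2** *Let $q\ge1$ be an integer, $0<\delta\le1$ and $0<\tau\le1/2$. Put $k=\lceil256q^2\delta^{-2}\ln(2/\tau)\rceil$. Let $Y$ be a sum of at least $8Lk$ independent $L$-round real variables, each of variance at least $\sigma^2>0$. Then, for all $x$,*

$$\Pr[Y>x-q\sigma]\le e^\delta\Pr[Y>x]+\tau .$$

**Proof** Generate each summand by drawing two independent copies and letting a fair bit select the smaller (0) or the larger (1). If the summand has variance $v$, the gap $\Delta$ between the copies satisfies $\mathbf E\Delta^2=2v$ and $\Delta^2\le4Lv$. Hence $\Pr[\Delta\ge\sigma]\ge1/(4L)$.

By the Chernoff bound, at least $k$ pairs have gap at least $\sigma$, except with probability $e^{-k/4}\le\tau/2$. Condition on such an outcome of the pairs, and on all bits except those of the first $k$ such pairs. Now $Y$ is a function on $\{0,1\}^k$, and changing any bit from 0 to 1 increases it by at least $\sigma$.

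Among strings of weight $j$, let $f_j$ be the fraction with $Y>x-q\sigma$, and let $f'_j$ be the fraction with $Y>x$. Turning on $q$ random zero bits of a uniform string of weight $j$ gives a uniform string of weight $j+q$. Therefore $f_j\le f'_{j+q}$.

Put $u=\sqrt{k\ln(2/\tau)}$. By Hoeffding's inequality, the weights above $k/2+u$ have total probability at most $\tau/2$. The choice of $k$ gives $8q(u+q)/k\le\delta$, and in particular $u+q\le k/4$. For $j\le k/2+u$ we thus have

$$\frac{\binom kj}{\binom k{j+q}}\le\left(\frac{k/2+u+q}{k/2-u-q}\right)^q\le\left(1+\frac{8(u+q)}k\right)^q\le e^\delta .$$

Sum $2^{-k}\binom kjf_j$ over these $j$, and remove the conditioning. □

Consequently, a replacement that preserves two moments and works for short forms works for forms of every length. Say that $\nu'$ *matches* $\nu$ if its support is contained in that of $\nu$ and it has exactly the same mean and covariance matrix.

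**Lemma 4.3** *For $L\ge1$, $0<\delta\le1/4$ and $0<\tau\le1/2$ there is an integer $K$, polynomial in $L$, $1/\delta$ and $\log(1/\tau)$, with the following property. Let $\nu$ be $L$-round, and let $\nu'$ be a random distribution that always matches $\nu$. Let $b$ be a form such that $S(b',\nu')\approx_{\delta,\tau}S(b',\nu)$ for every sublist $b'$ of length at most $K$. Then*

$$S(b,\nu')\approx_{2\delta,6\tau}S(b,\nu).$$

**Proof** Put $q=\lceil c\sqrt L\ln(c/\tau)\rceil$. Let $K$ be the number of summands required by Lemma 4.2 for a shift of $2q\sigma$.

Subtract from each term its mean, which is the same under $\nu$ and $\nu'$. Terms of variance zero now vanish on both sides, and we discard them. If at most $K$ terms remain, the hypothesis applies.

Otherwise, order the terms by decreasing variance, and let $\sigma^2$ be the variance of the $K$th. Write the two sums as $Y+T$ and $Y'+T'$, where $Y$ and $Y'$ consist of the first $K$ terms. By roundness, every term of $T$ or $T'$ has absolute value at most $\sqrt L\sigma$.

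Conditional on $\nu'$ and $Y'$, the terms of $T'$ are independent, have mean zero, and have the same variances as those of $T$. So Fact 2.1 compares both $T$ and $T'$ with the same independent Gaussian $G$. We obtain

$$\begin{aligned}
\Pr[Y'+T'>x]&\le\Pr[Y'+G>x-q\sigma]+\tau&&\text{(Fact 2.1)}\\
&\le e^\delta\Pr[Y+G>x-q\sigma]+2\tau&&\text{(hypothesis)}\\
&\le e^{2\delta}\Pr[Y+G>x+q\sigma]+4\tau&&\text{(Lemma 4.2)}\\
&\le e^{2\delta}\Pr[Y+T>x]+6\tau&&\text{(Fact 2.1).}
\end{aligned}$$

For the reverse inequality, start from $Y+T$ and apply Fact 2.1, Lemma 4.2, the hypothesis and Fact 2.1, in that order. □

### 4.2 Small Supports

The following randomized form of Carathéodory's theorem is the procedure used in balanced sampling [5].

**Lemma 4.4** *From an explicit rational distribution $\nu$ on $\mathbf Z^d$ one can draw in polynomial time a distribution $\nu^*$ that matches $\nu$, has at most $D^2$ atoms, and satisfies $\mathbf E\nu^*=\nu$. Without the last requirement, this can be done deterministically.*

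**Proof** While the support has more than $D^2$ points, choose $D^2+1$ of them. Find a nonzero integer vector $z$ on these points with $\sum_xz_x\tilde x\tilde x^{\mathsf T}=0$. Its entries sum to zero, so both signs occur.

Let $a,a'>0$ be maximal subject to $\nu+az\ge0$ and $\nu-a'z\ge0$. Move to the first with probability $a'/(a+a')$, and otherwise to the second. This preserves the total mass and both moments, removes an atom, and has expected change zero. The deterministic version always makes the first move.

The vector $z$ depends only on the points, and it can be chosen with polynomial bit length. Each step multiplies a common denominator of the weights by the absolute value of one entry of $z$. All numbers therefore have polynomial length. □

**Lemma 4.5 (Compression)** *Let $\mu$ be an explicit rational distribution on integer points of $[-R,R]^d$. Let $N\ge1$ and $0<\delta,\tau\le1/2$.*

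*(a) A randomized algorithm produces a distribution $\mu'$, supported inside the support of $\mu$, such that $S(b,\mu')\approx_{\delta,\tau}S(b,\mu)$ for every fixed form $b$ of length at most $N$. The description length of $\mu'$ is polynomial in $d$, $\log R$, $\log N$, $1/\delta$ and $1/\tau$.*

*(b) For $d=1$ and forms with nonnegative entries, the algorithm can be made deterministic, with $\log(1/\tau)$ in place of $1/\tau$.*

*The running time is polynomial in these parameters and the description length of $\mu$.*

**Proof** Put $w=\tau/(16N(2R+1)^d)$. First move the mass of all atoms lighter than $w$ to a heaviest atom. This changes the joint law of $N$ samples by at most $\tau/16$ in total variation.

Use Lemma 4.1 to write the result as a mixture of at most $J$ round pieces. Put $\delta_1=\delta/(2J)$ and $\tau_1=\tau/(48J)$, and take $K$ from Lemma 4.3 for these parameters. We replace each piece $\nu$, independently, by a matching $\nu'$ that satisfies the hypothesis of that lemma.

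For (a), let $\nu'$ be the average of $m=\lceil K^2/\tau_1\rceil$ independent outputs of Lemma 4.4. It matches $\nu$ and has at most $mD^2$ atoms. A sample from $\nu'$ first selects one of the $m$ outputs and then samples from it. Except with probability $K^2/m\le\tau_1$, a list of $K$ samples selects distinct outputs. Conditional on any distinct selections, the samples are independent with law $\nu$, since the outputs are independent with expectation $\nu$. This proves the hypothesis.

For (b), put $\eta=\delta_1/K$. Scan the atoms of $\nu$ in decreasing order of value and group them into blocks. If the earlier blocks have mass $u$, the next block takes one atom, and then further atoms as long as its mass stays at most $\eta u$. The first block has mass at least $w$. Any two consecutive later blocks increase the cumulative mass by a factor of at least $1+\eta$. So there are $O(\eta^{-1}\log(1/w))$ blocks.

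Apply the deterministic version of Lemma 4.4 inside each block, keeping the mass of the block. The result $\nu'$ matches $\nu$. For every $x$, the masses that $\nu$ and $\nu'$ put above $x$ are either equal or both lie in an interval $[u,(1+\eta)u]$. Thus single samples are related by $\approx_{\eta,0}$, and so are their nonnegative multiples. Replacing at most $K$ terms one at a time proves the hypothesis.

In both cases, mix the new pieces with the original mixture weights. Given a form, condition on the piece from which each sample is drawn. The form splits into at most $J$ independent sums. Lemma 4.3 replaces each of them with parameters $(\delta/J,\tau/(8J))$.

Finally, round the weights down to multiples of $2^{-\lceil\log_2(1/w)\rceil}$, and give the deficit to one atom. This costs another $\tau/16$ on $N$ samples and gives the stated description length. The chain rule completes the proof. □

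The bound on the length of $\mu'$ does not depend on the length of $\mu$. The lemma can therefore be applied repeatedly.

## 5 Approximate Median Problems

### 5.1 Circuits

**Theorem 5.1** *Let $Z$ be the output of a random linear circuit, and let $0<\varepsilon\le1$.*

*(a) In time polynomial in the size of the circuit and $1/\varepsilon$, one can sample a variable $Z'$ with $|\Pr[Z'>x]-\Pr[Z>x]|\le\varepsilon$ for all $x$.*

*(b) If the circuit is scalar and $\kappa\ge1$, one can deterministically compute the distribution of a variable $Z'$ with*

$$|\Pr[Z'>x]-\Pr[Z>x]|\le\varepsilon\Pr[Z>x]+2^{-\kappa}$$

*for all $x$, in time polynomial in the size, $1/\varepsilon$ and $\kappa$.*

**Proof** Process the gates in order. Given lists $\mu'_1,\dots,\mu'_{i-1}$, compute the exact distribution $\mu_i$ obtained by applying gate $i$ to the lists of its inputs. Compress $\mu_i$ to $\mu'_i$ by Lemma 4.5, with $N=2^g$ and parameters $\delta,\tau$ fixed below. All points stay in $[-R,R]^d$, and all lists have polynomial length. Let $Z'$ be the designated coordinate of a sample from $\mu'_g$.

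Let $Z_i$ be the output when every gate $j\le i$ answers its calls by sampling from $\mu'_j$, and the later gates are unchanged. Then $Z_0=Z$ and $Z_g=Z'$. We claim that $Z_i\approx_{\delta,\tau}Z_{i-1}$.

Fix $\mu'_1,\dots,\mu'_{i-1}$. The two experiments differ only in that gate $i$ samples from $\mu'_i$ in one and from $\mu_i$ in the other. The calls made by later gates depend on their coins, and never on the answers they receive.

Condition on those coins, and on the answers to the calls that gates after $i$ make directly to gates before $i$. These data have the same law in both experiments and are independent of $\mu'_i$. By linearity, the two outputs are now

$$v+S(b,\mu'_i)\qquad\text{and}\qquad v+S(b,\mu_i),$$

for a fixed number $v$ and a fixed form $b$ of length at most $2^g$. In a scalar circuit, $b$ is nonnegative. Lemma 4.5 and averaging prove the claim.

The chain rule gives $Z'\approx_{g\delta,2g\tau}Z$. For (a), take $\delta=\tau=\varepsilon/(4g)$. For (b), take $\delta=\varepsilon/(2g)$ and $\tau=2^{-\kappa}/(2g)$. □

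### 5.2 Partially-Observable MDPs

**Theorem 5.2** *Given a POMDP $M$, a horizon $H$ and $\varepsilon>0$, a randomized algorithm outputs a policy graph $\hat\pi$ such that*

$$\bigl|\Pr[\mathrm{perf}(\hat\pi)>\theta]-p_M(\theta)\bigr|\le\varepsilon\qquad\text{for every real }\theta .$$

*Its running time is polynomial in the size of $M$, $H$ and $1/\varepsilon$.*

**Proof** Apply Theorem 5.1(a) to the circuit of Lemma 3.1. Compression never creates a new point. So with each retained point we can record one way in which it arose from retained points of its input gates.

The nodes of the policy graph are the retained points of $\beta_0,\dots,\beta_H$, labeled by their level. For a node of level $h\ge1$ and an observation $\omega$, the records give an action and a node of level $h-1$. By (1) and induction, the policy started at a point $v$ of level $h$ has performance vector exactly $Q^{-h}v$. Take the final sampled point as the start node. □

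**Corollary 5.3** *In time polynomial in the size of $M$, $H$ and $1/\varepsilon$, and with probability at least $3/4$, one can do both of the following.*

1. *Estimate $p_M(\theta)$ to within $\varepsilon$, simultaneously for all $\theta$.*
2. *For any given $q\in(0,1]$, find a policy graph whose performance $v$ satisfies*

$$\Pr_\pi[\mathrm{perf}(\pi)<v]\le q+\varepsilon\quad\text{and}\quad\Pr_\pi[\mathrm{perf}(\pi)\le v]\ge q-\varepsilon .$$

**Proof** Run the algorithm of Theorem 5.2 independently $O(\varepsilon^{-2})$ times with error $\varepsilon/2$, and evaluate the graphs exactly. The empirical distribution function of $n$ independent samples is uniformly within $\lambda$ of the true one, except with probability $2e^{-2n\lambda^2}$ [19]. Taking $\lambda=\varepsilon/2$ gives the first claim. For the second, return a graph with the least performance at which the empirical distribution function reaches $q$. □

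The case $q=1/2$ gives an approximate median policy. The case $q=1$ gives a polynomial-size controller that is at least as good as a $1-\varepsilon$ fraction of all history-dependent policies.

### 5.3 Fully-Observable MDPs

**Theorem 5.4** *For a fully-observable MDP $M$, a deterministic algorithm computes $p_M(\theta)$ to within $\varepsilon p_M(\theta)+2^{-\kappa}$, in time polynomial in the input size, $1/\varepsilon$ and $\kappa$.*

This follows from Lemma 3.1 and Theorem 5.1(b).

## 6 Exact Median Problems

For fully-observable MDPs, an optimal policy can be found in polynomial time. The exact median is much harder. The same proof shows that the term $2^{-\kappa}$ in Theorem 5.4 cannot be dropped unless P = PSPACE.

**Theorem 6.1** *The history-dependent policy median problems for fully-observable and partially-observable MDPs are* PSPACE*-complete. Approximating $\log_2p_M(0)$ to within 1 is* PSPACE*-hard, even for fully-observable MDPs with two actions.*

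**Proof** For membership, evaluate (1) depth first, drawing each action when it is needed, and accept if the performance is positive. This uses polynomial space. Draw actions with fair bits, and if an invalid action code appears, stop and accept with probability $1/2$. The acceptance probability exceeds $1/2$ exactly when $p_M(0)$ does. Probabilistic polynomial space equals PSPACE (see [20, Section 2.1]).

For hardness, let $\Phi$ be a quantified 3CNF formula with variables $x_1,\dots,x_n$, of which $u$ are universal, and with $m$ clauses. Let $\rho_i$ be the $i$th prime, and put $P=\prod_{i\le n}\rho_i$ and $\Lambda=m2^u$. By Lemma 3.2 it suffices to build a scalar circuit with fair coins.

For a gate $X$, let $U_i^0X$ be the sum of $\rho_i$ independent calls to $X$. Let $U_i^1X$ be $\rho_i^2$ times a single call. The circuit has the following gates, where $W$ is an integer fixed below.

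- The *leaf* gate returns $-1-\Lambda P^3T$, where $T$ is the number of tails among $W$ fair coins. Repeated doubling implements it with $O(\log W)$ gates.
- The gate of a literal is obtained from the leaf gate by applying $U_i^{1-y_i}$ for $i=1,\dots,n$. Each $y_i$ is selected by a choice gate, except that the variable of the literal is fixed so as to satisfy it.
- The gate of a clause selects one of its literals by choice gates. The gate $X_n$ is the sum of the $m$ clause gates.
- If $x_i$ is existential, $X_{i-1}$ chooses between $U_i^0X_i$ and $U_i^1X_i$. If it is universal, $X_{i-1}$ is their sum.

The output is $Z=X_0+\Lambda P^3+1$.

Consider the tree of calls down to the leaf gate, and let $\ell$ be its number of leaves. The path to a leaf determines an assignment $x$, a clause, and an assignment $y$ that satisfies this clause. The leaf enters $X_0$ with coefficient $z^2$, where

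$$z=\prod_i\rho_i^{\,x_i+1-y_i}.$$

By unique factorization, $z=P$ exactly when $x=y$.

Call a tree *consistent* if $z=P$ at every leaf. A winning existential strategy gives a consistent tree: choose a true literal in each clause and put $y=x$. Conversely, keeping one of the calls at each $U_i^0$ in a consistent tree gives a winning strategy. So a consistent tree exists exactly when $\Phi$ is true.

Both $U_i^0$ and $U_i^1$ multiply the sum of the square roots of the leaf coefficients by $\rho_i$. By induction, every tree has $\sum z=\Lambda P^2$. Hence

$$\sum(z-P)^2=\Bigl(\sum z^2-\Lambda P^3\Bigr)+P^2(\ell-\Lambda P).\tag{2}$$

Now $Z>0$ exactly when $\sum z^2\le\Lambda P^3$ and none of the $W\ell$ leaf coins shows tails. A consistent tree has $\ell=\Lambda P$ and $\sum z^2=\Lambda P^3$. By (2), any other tree with $\sum z^2\le\Lambda P^3$ has $\ell\ge\Lambda P+1$.

Let $g_0$ be the number of gates above the leaf gate. Each tree uses at most $2^{g_0}$ coins, so it has probability at least $2^{-2^{g_0}}$. Take $W=2^{g_0}+3$ and $p_0=2^{-W(\Lambda P+1)}$. Then $\Pr[Z>0]\le p_0$ if $\Phi$ is false, and $\Pr[Z>0]\ge8p_0$ if it is true. This proves the second claim, with $\log_2 0=-\infty$.

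For the first claim, add a fair choice between $Z$ and the number of tails among $W(\Lambda P+1)$ coins. The new output is positive with probability $(\Pr[Z>0]+1-p_0)/2$. This exceeds $1/2$ exactly when $\Phi$ is true. □

Without observability, even singly exponential tails are hard.

**Proposition 6.2** *For unobservable MDPs, the approximation in Theorem 5.4 is* NP*-hard. If the estimate in Corollary 5.3 could be computed in time $\varepsilon^{-o(1)}$ times a polynomial in the input size, then 3SAT on $n$ variables would have a randomized algorithm with running time $2^{o(n)}$.*

**Proof** We use the standard construction of [20, 21]. The first step selects one of the $m$ clauses uniformly. The next $n$ actions assign the variables, and reward 1 is paid when the selected clause first becomes satisfied. Then $p_M(1-1/m)$ is zero for an unsatisfiable formula, and at least $2^{-n}$ otherwise. Take $\varepsilon=1/4$ and $\kappa=n+2$ for the first claim, and $\varepsilon=2^{-n-2}$ for the second. □

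## 7 Weighted Automata and Hidden Markov Models

A *weighted automaton* of length $n$ over an alphabet $\Sigma$ is given by rational vectors and matrices, and defines

$$f(w)=u^{\mathsf T}A_{1,w_1}\cdots A_{n,w_n}v\qquad(w\in\Sigma^n).$$

A *fully polynomial randomized approximation scheme* (FPRAS) estimates a quantity to within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

A random policy makes an independent choice after each history. In the same way, a circuit can attach an independent coefficient to each word. This lets us apply linear sketches from data stream algorithms, such as Indyk's Cauchy sketch [14], to the exponentially long vector $f$.

**Theorem 7.1** *There is an FPRAS for the support size $|\{w:f(w)\ne0\}|$, and one for $\|f\|_1=\sum_w|f(w)|$.*

**Proof** Let $\xi$ have an explicit finite rational distribution. Put $Z_n=\xi v$ and $Z_{i-1}=\sum_{a\in\Sigma}A_{i,a}Z_i^{(a)}$, where the $Z_i^{(a)}$ are independent calls to $Z_i$. After denominators are cleared, this is a random linear circuit for

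$$Z=u^{\mathsf T}Z_0=\sum_w f(w)\xi_w,$$

where the $\xi_w$ are independent copies of $\xi$. Theorem 5.1(a) and repeated sampling approximate the distribution function of $Z$ uniformly, with exponentially small failure probability. Put $N=|\Sigma|^n$, and let $\eta$ be the reciprocal of a large integer.

*Support size.* Call it $s$. Let $\xi$ be zero with probability $1-p$, and otherwise uniform on $\{1,\dots,1/\eta\}$. If some word in the support receives a nonzero coefficient, then $Z=0$ with conditional probability at most $\eta$. Hence

$$(1-p)^s\le\Pr[Z=0]\le(1-p)^s+\eta .$$

Estimate $\Pr[Z=0]$ to within $\eta$ for each $p=2^{-j}$ with $1\le j\le\lceil\log_2N\rceil+1$. If $s\ge1$, one of these has $1/2\le ps<1$, and then $1/4\le(1-p)^s\le e^{-1/2}$. Choose any $p$ whose estimate $y$ lies in $[0.2,0.8]$. Then $\ln y/\ln(1-p)=(1\pm O(\eta))s$. If there is no such $p$, answer 0.

*The norm.* If $f=0$, every sample is zero. Otherwise assume, for the analysis only, that $\|f\|_1=1$. For independent standard Cauchy variables $C_w$, the sum $\sum f(w)C_w$ is again standard Cauchy.

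Obtain $\xi_w$ from $C_w$ by keeping its sign, capping its magnitude at $N/\eta$, and rounding the magnitude down into the set $\{0\}\cup\{\eta(1+\eta)^j:j\ge0\}$. This leaves polynomially many values. Approximating their probabilities by rationals, with total error $\eta/N$, changes the law of $Z$ by at most $\eta$.

Except with probability $\eta$, no magnitude exceeds the cap, and then $|\xi_w-C_w|\le\eta\max(1,|C_w|)$. Condition on such magnitudes. The signs remain independent and fair, so Chebyshev's inequality bounds the conditional probability of $|\sum f(w)(\xi_w-C_w)|>\sqrt\eta$ by

$$\eta+\sum_w\min\bigl(1,\eta f(w)^2C_w^2\bigr).$$

Integrating the Cauchy density gives $\mathbf E\min(1,a^2C_w^2)\le2|a|$. The expectation of the bound is therefore at most $\eta+2\sqrt\eta$.

It follows that the distribution function of $Z$ is uniformly within $O(\sqrt\eta)$ of the Cauchy distribution function. The latter has upper quartile 1 and positive density there. So the upper quartile of an estimate with uniform error $\sqrt\eta$ is $(1\pm O(\sqrt\eta))\|f\|_1$. Take $\eta$ to be a small multiple of $\varepsilon^2$. □

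When $f(w)$ counts the accepting runs of a nondeterministic automaton, the first scheme recovers the theorem of [1].

**Corollary 7.2** *There is an FPRAS for the total variation distance between the first $n$ observations of two hidden Markov models, with $n$ in unary. There is also an FPRAS for the distance between two mixtures of product distributions with any number of components.*

**Proof** In each case the probability of a word is given by a weighted automaton. So is the difference $f$ of the two probabilities, using block-diagonal matrices. The distance is $\|f\|_1/2$. □

## 8 Discussion and Open Questions

For history-dependent policies of explicitly given POMDPs, intractability requires very fine distinctions of rank. Every quantile can be reached by a small controller to inverse-polynomial accuracy, although the optimum and the exact median are both PSPACE-hard.

The results have two limitations. A policy of high rank may still be far from optimal in value, as the known hardness results require. Also, the polynomials in Section 4 have large degree, and we make no claim of practicality.

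Two questions remain. Can Theorem 5.1(a) be derandomized? By Theorem 7.1 this would give a deterministic approximation scheme for counting the words of an automaton, and hence the solutions of a DNF formula. And does Theorem 5.2 extend to two controllers with separate observations? There the performance is bilinear in two random policies, so the reduction to linear forms no longer applies.
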